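# Minimax risk of matrix denoising with missing entries and unequal noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each entry of an $m$ by $n$ matrix of rank at most $r$ is measured in Gaussian noise with its own known precision. The precisions are independent draws from a bounded law $\nu$, and an entry of precision zero is missing. The singular vectors are uniformly distributed, and $r/m\to\rho$, $m/n\to\beta$. For unit precisions, Donoho and Gavish computed the asymptotic minimax MSE $M=M(\rho,\beta)$ of nuclear norm penalization.

We evaluate the asymptotic minimax MSE for every $\nu$, and we minimize over all penalties that sum a fixed convex function of the singular values. The answer is $(1-M)\chi_*$, where $\chi_*$ solves $\int w\chi/(1+w\chi)\,d\nu(w)=M$. The nuclear norm attains it with an explicit tuning, and an infinitely strong signal is least favorable.

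In particular, when a fraction $\delta$ of the entries is observed in unit noise, the minimax MSE is $M(1-M)/(\delta-M)$ for $\delta>M$, and is infinite for $\delta\le M$.

*Key words:* matrix denoising, matrix completion, heteroscedastic noise, nuclear norm, noise sensitivity, leave-one-out.

## 1. Introduction

Suppose the entries of an unknown $m$-by-$n$ matrix $X_0$, $m\le n$, are measured with unequal accuracy:
$$Y_{ij}=(X_0)_{ij}+w_{ij}^{-1/2}Z_{ij},\qquad Z_{ij}\ \text{i.i.d.}\ \mathcal N(0,1).$$
The precisions $w_{ij}$ are known, and $w_{ij}=0$ means that the entry is not observed. We take them i.i.d. from a boundedly supported law $\nu$ on $[0,\infty)$, with observed fraction $\delta=\nu((0,\infty))>0$.

Let $\Phi$ be the class of even convex functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi\not\equiv0$. For $\varphi\in\Phi$, consider any measurable choice of
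$$\hat X_\varphi\in\mathop{\rm argmin}_X\ \frac12\sum_{i,j}w_{ij}(Y_{ij}-X_{ij})^2+n\sum_{i=1}^m\varphi\Big(\frac{\sigma_i(X)}{\sqrt n}\Big),\tag{1.1}$$
where $\sigma_i(X)$ are the singular values. The choice $\varphi=\lambda|\cdot|$ is nuclear norm penalization (NNP), with penalty $\lambda\sqrt n\|X\|_*$. With equal precisions, NNP soft thresholds the singular values of $Y$. This is the case solved by Donoho and Gavish [6]. With unequal precisions, NNP has no closed form and the problem is not orthogonally invariant.

### 1.1. Minimax MSE evaluation

A matrix supported on one entry cannot be estimated if that entry is missing, so a rank constraint alone gives no guarantee. We use the random orthogonal model of [3]:
$$X_0=\sqrt n\,U\,{\rm diag}(\mathbf x)\,V^\top,\qquad \mathbf x\in[0,\infty)^r .$$
Here $U$ and $V$ are uniformly distributed orthonormal $r$-frames, and $U,V,w,Z$ are independent. The spectrum $\mathbf x$ is chosen by an adversary. With equal precisions the risk does not depend on $U$ and $V$, so in that case the model is no restriction.

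Let $r/m\to\rho\in(0,1)$ and $m/n\to\beta\in(0,1]$. Define the risk and the minimax asymptotic MSE (AMSE) by
$$R_n(\varphi,\mathbf x)=\frac{\mathbb E\|\hat X_\varphi-X_0\|_F^2}{mn},\qquad 
\mathcal M(\rho,\beta\,|\,\nu)=\inf_{\varphi\in\Phi}\ \sup_{K<\infty}\ \limsup_{n\to\infty}\ \sup_{\mathbf x\in[0,K]^r}R_n(\varphi,\mathbf x).$$
The amplitude bound $K$ must be removed last. Indeed, if $\delta<1$, then for each $n$ there is a positive probability that nothing is observed. This paper evaluates $\mathcal M(\rho,\beta|\nu)$ for all $\rho,\beta,\nu$.

### 1.2. Motivations

*1.2.1. Sharp guarantees for incomplete data.* Error bounds for noisy completion by nuclear norm methods are available up to constant or larger factors [2, 5, 14, 17]. The optimal order of the sample size for noiseless completion was obtained recently [11, 21]. Exact error formulas exist for a spectral method at fixed rank [13] and for a missing block of entries [4]. We know of no published evaluation of the minimax constant for randomly missing entries, or for unequal noise levels, at proportional rank.

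*1.2.2. Limits on possible improvements.* The minimum in [6] is over one tuning parameter. We show that no other member of $\Phi$ improves on the nuclear norm, whatever the law of the precisions. Convexity matters here, since nonconvex shrinkage does better at fixed rank and equal precisions [10].

*1.2.3. Parallels with indirect observations.* For Gaussian measurements, the minimax denoising MSE locates the threshold for noiseless recovery [1, 7]. In the sparse vector problem it also determines the noise sensitivity of the lasso [8]. For measurement operators with uniformly random orthonormal rows, an expression of the form $M(1-M)/(\delta-M)$ appears in the small-noise analysis of Thrampoulidis and Hassibi [20]. Those operators are invariant in law under all rotations of the signal space. Entry sampling is not, yet we find the same expression.

## 2. Results

### 2.1. Least-favorable matrix

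Let $p_\gamma$ be the Marčenko–Pastur density with ratio $\gamma=\beta(1-\rho)/(1-\beta\rho)$, and put
$$\mathbf M(\lambda)=\rho+\beta\rho-\beta\rho^2+\rho\lambda^2+(1-\rho)\int\big(\sqrt{(1-\beta\rho)t}-\lambda\big)_+^2\,p_\gamma(t)\,dt .$$
This strictly convex function has a minimizer $\lambda^\circ>0$ and a minimum $M\in(0,1)$. By [6, Theorems 3 and 6], these are the minimax threshold and the minimax AMSE of singular value soft thresholding.

If $\delta>M$, define $\chi_*$ and $\mathcal R_*$ by
$$\int\frac{w\chi_*}{1+w\chi_*}\,d\nu(w)=M,\qquad \mathcal R_*=(1-M)\chi_* .\tag{2.1}$$
The root is unique, because the integral increases from $0$ to $\delta$. If $\delta\le M$, set $\chi_*=\mathcal R_*=\infty$.

**Theorem 1** (A strong flat signal is hard for every convex penalty). *For every $\varphi\in\Phi$,*
$$\liminf_{\mu\to\infty}\ \liminf_{n\to\infty}R_n(\varphi,\mu\mathbf 1)\ \ge\ \mathcal R_* .$$

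### 2.2. Asymptotically optimal tuning

**Theorem 2** (One tuning of NNP serves all signals). *Let $\delta>M$ and $\lambda_*=\lambda^\circ\sqrt{M/\mathcal R_*}$. For every $K<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{\mathbf x\in[0,K]^r}R_n(\lambda_*|\cdot|,\mathbf x)\ \le\ \mathcal R_* .$$

### 2.3. Asymptotic minimax MSE

The two bounds match, which gives our main result.

**Theorem 3** (The minimax AMSE for an arbitrary law of precisions). *We have $\mathcal M(\rho,\beta|\nu)=\mathcal R_*$. The value is unchanged if the infimum is restricted to NNP.*

For unit precisions, $\chi_*=M/(1-M)$, and we recover the value $M$ of [6].

For missing entries in unit noise, $\nu={\rm Bernoulli}(\delta)$ with $\delta>M$. Then (2.1) gives
$$\mathcal M=\frac{M(1-M)}{\delta-M},\qquad \lambda_*=\lambda^\circ\sqrt{\frac{\delta-M}{1-M}} .$$
For example, $M\approx0.351$ when $\rho=0.1$ and $\beta=1$ [7]. Discarding half of the entries raises the minimax AMSE to about $1.53$.

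### 2.4. Minimax AMSE in the low-rank limit

Jensen's inequality, applied to (2.1) in the variables $w$ and $1/w$, gives
$$M/\mathbb Ew\ \le\ \mathcal M\ \le\ M\,\mathbb E(1/w).$$
As $\rho\to0$ we have $\chi_*\sim M/\mathbb Ew$. Hence, by [6, Theorem 8],
$$\mathcal M(\rho,\beta|\nu)=\frac{2(1+\sqrt\beta+\beta)}{\mathbb Ew}\,\rho+o(\rho).$$

### 2.5. Outline of this paper

Section 3 introduces a smoothed version of (1.1). Section 4 describes one entry of its solution through two scalars. Section 5 deforms unit precisions into the given ones and tracks the optimal value. Section 6 removes the smoothing, and Section 7 proves Theorems 1 and 2.

## 3. Preliminaries

### 3.1. Scaling and notation

By rescaling $Y$, we may assume that $\nu$ is supported in $[0,1]$. Put $N=mn$. Entries are indexed by $e,f$, and $\mathbf 1_e$ is the matrix unit at $e$. The norm $\|\cdot\|$ is the Frobenius norm. Functions of the array $w$ multiply matrices entrywise.

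Positive constants $C,c$ may change from line to line. They may depend on $\rho,\beta,\nu,\varphi,K$, but not on $n$ or on $\mathbf x\in[0,K]^r$. Throughout, $n$ is large.

### 3.2. Residuals and concentration

Write $P$ for the penalty in (1.1), and set $B=\sqrt wX_0+Z$. Up to a constant, the objective is $\frac12\|B-\sqrt wX\|^2+P(X)$. A minimizer $X$ has error $H=X-X_0$ and residual
$$\xi=\sqrt w\,(B-\sqrt wX)=\sqrt wZ-wH\ \in\ \partial P(X).$$
By monotonicity of $\partial P$, both $\sqrt wX$ and $B-\sqrt wX$ are uniquely determined, 1-Lipschitz functions of $B$. They vanish at $B=0$. Permuting rows and columns shows that the law of $(w_e,Z_e,\sqrt{w_e}H_e)$ does not depend on $e$.

**Lemma 1.** *Condition on $w$. Every $L$-Lipschitz function of $(X_0,Z)$ is $CL$-subgaussian about its mean. The variables $\sqrt{w_e}H_e$ and $\xi_e$ are symmetric and $C$-subgaussian, and $\mathbb E[\xi_e\xi_f\,|\,w]=0$ for $e\ne f$. Here $C$ depends only on $K$ and $\beta$.*

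*Proof.* The map $(U,V)\mapsto X_0$ is $2K\sqrt n$-Lipschitz. A 1-Lipschitz function is $C$-subgaussian under Gaussian measure, and $Ck^{-1/2}$-subgaussian under Haar measure on $SO(k)$ [15]. Since $r<m$, applying these facts successively to $Z,U,V$ gives the first claim.

Changing the sign of one row or column of $(X_0,Z)$ preserves its law. It changes $\sqrt wH$ and $\xi$ in the same way. This gives the remaining claims. $\square$

### 3.3. The smoothed problem

By [16], each subgradient of $P$ at $X$ has the form
$$\sqrt n\sum_i\psi_i\,\mathbf u_i\mathbf v_i^\top,\qquad \psi_i\in\partial\varphi(\sigma_i/\sqrt n),\tag{3.1}$$
for some SVD $X=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$. Call $\lambda=\lim_{y\to\infty}\varphi(y)/y>0$ the *slope* of $\varphi$. We assume it finite until Section 7. Subgradients then have operator norm at most $\lambda\sqrt n$.

Set $\kappa=n^{-1/100}$ and $\bar\varphi(y)=\mathbb E\varphi(y+\kappa g)$, with $g\sim\mathcal N(0,1)$. Let $\bar P$ be the corresponding penalty. Section 3.2 and (3.1) apply to it as well, and
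$$P\le\bar P\le P+\lambda\kappa N,\qquad \nabla^2\bar P\succ0,\qquad \|\nabla^3\bar P\|\le C\lambda\kappa^{-2}n^{-1/2}.\tag{3.2}$$
The last norm is that of a trilinear form with respect to the Frobenius norm.

To verify the last two claims, write $\bar P(X)=\frac n2{\rm tr}\,\bar\varphi(\mathcal X/\sqrt n)+{\rm const}$, where $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The Hessian is positive definite because all divided differences of $\bar\varphi'$ are positive. Next, $\bar\varphi'$ is a mixture, of total mass $\lambda$, of translates of
$$y\mapsto\frac2\pi\int_0^\infty s^{-1}\sin(sy)\,e^{-\kappa^2s^2/2}\,ds .$$
By Duhamel's formula, the second derivative of $\mathcal X\mapsto e^{is\mathcal X}$ has norm at most $s^2$. Integrating over $s$ gives the bound.

Call an array of precisions *regular* if its entries are $\vartheta(u_e)$, where the $u_e$ are i.i.d. uniform on $[0,1]$ and $\vartheta:[0,1]\to[\kappa^2,1]$ is $\kappa^{-2}$-Lipschitz. A *smoothed problem* is one with regular precisions and penalty $\bar P$. Its objective is $\kappa^2$-strongly convex.

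Write the true precisions as $w_e=\vartheta_\nu(u_e)$, where $\vartheta_\nu$ is the quantile function of $\nu$, extended by $1$ to the right of $1$. Define
$$\bar w_e=\kappa+\frac{1-\kappa}{\kappa}\int_{u_e}^{u_e+\kappa}\vartheta_\nu(u)\,du .$$
This is a $\kappa^{-1}$-Lipschitz function of $u_e$ with values in $[\kappa,1]$, so $\bar w$ is regular. Moreover,
$$\bar w_e\ge w_e,\qquad \mathbb E(\bar w_e-w_e)\le2\kappa.\tag{3.3}$$

## 4. A single entry of the estimate

In Sections 4 and 5, $X,H,\xi$ refer to a smoothed problem, whose precisions we denote by $w$. The next lemma uses the leave-one-out, or cavity, method; see [9] for its use in regression.

**Lemma 2** (Each entry responds linearly to its own measurement). *There are deterministic $\chi>0$ and $q\ge0$ with the following property. For each $e$ there is a function $h$ of $X_0$ and $(u_f,Z_f)_{f\ne e}$ such that $\mathbb Eh^2=q$, the variable $h/(1+\chi)$ is symmetric and $C$-subgaussian, and*
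$$\xi^\flat_e=\frac{\sqrt{w_e}Z_e-w_eh}{1+w_e\chi},\qquad H_e^\flat=h+\chi\xi_e^\flat=\frac{h+\chi\sqrt{w_e}Z_e}{1+w_e\chi}$$
*satisfy*
$$\mathbb E(H_e-H^\flat_e)^2+\mathbb E(\xi_e-\xi^\flat_e)^2\le C\kappa^{10}.$$
*The constants are uniform over regular precisions and over slopes in a bounded set.*

*Proof.* Consider the reference problem in which $(w_e,Z_e)$ is replaced by $(1,0)$. Let $H^\circ$ be its error, and let $J$ be the inverse Hessian of its objective at the minimizer. Put
$$a=H^\circ_e,\qquad v=J\mathbf 1_e,\qquad j=v_e .$$
Then $\|J\|_{\rm op}\le\kappa^{-2}$, and $0<j<1$ by (3.2). Lemma 1 applies to the reference problem, so $a$ is symmetric and $C$-subgaussian.

*Step 1: linear response.* Let
$$b=\frac{\sqrt{w_e}Z_e+(1-w_e)a}{1-(1-w_e)j}.$$
The denominator is at least $\kappa^2$. Expand the gradient of the actual objective at $H^\circ+bv$. The terms of order zero and one cancel by the choice of $b$, leaving a remainder of norm at most $\|\nabla^3\bar P\|\,\|bv\|^2$. Strong convexity gives
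$$\Big|H_e-\frac{a+j\sqrt{w_e}Z_e}{1-(1-w_e)j}\Big|\le C\kappa^{-12}n^{-1/2}(|a|+|Z_e|)^2.\tag{4.1}$$

*Step 2: $j$ is nearly deterministic.* Given $w$, the reference minimizer is $2\kappa^{-1}$-Lipschitz in $(X_0,Z)$. By (3.2), each $v_f$ is therefore $C\kappa^{-7}n^{-1/2}$-Lipschitz. For $f\neq e$, a suitable row or column sign change reverses $v_f$, so its conditional mean is zero. Lemma 1 yields
$${\rm Var}(j\,|\,w)\le C\kappa^{-14}/n,\qquad \mathbb E\max_{f\ne e}v_f^2\le C\kappa^{-14}(\log n)/n .$$
For $f\ne e$, differentiating the optimality condition gives
$$\frac{\partial j}{\partial w_f}=-v_f^2+\Big(H_f^\circ-\frac{Z_f}{2\sqrt{w_f}}\Big)\big(J\,\nabla^3\bar P[v,v]\big)_f .$$
The first factor of the second term is centered and $C\kappa^{-1}$-subgaussian. Also $\|v\|\le\kappa^{-2}$ and $\|J\nabla^3\bar P[v,v]\|\le C\kappa^{-8}n^{-1/2}$. Hence
$$\mathbb E\sum_{f\ne e}(\partial j/\partial w_f)^2\le C\kappa^{-18}(\log n)/n.$$
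The Poincaré inequality for the uniform variables $u_f$ now bounds the variance of $\mathbb E[j\,|\,w]$. In total, ${\rm Var}\,j\le C\kappa^{-22}(\log n)/n$.

*Step 3.* Replace $j$ by $\bar j=\mathbb Ej$ in (4.1). This costs at most $C\kappa^{-4}|j-\bar j|(|a|+|Z_e|)$. Since $|j-\bar j|\le1$, the second moment of this cost is at most $C\kappa^{-8}({\rm Var}\,j)^{1/2}\le C\kappa^{10}$.

Now take $\chi=\bar j/(1-\bar j)$ and $h=(1+\chi)a$, and note that $\xi_e-\xi_e^\flat=-w_e(H_e-H_e^\flat)$. By permutation symmetry, $\chi$ and $q$ do not depend on $e$. $\square$

For any law of a precision $w\in[0,1]$ that is not concentrated at zero, define
$$\alpha(\chi)=\mathbb E\frac{w\chi}{1+w\chi},\qquad I(\chi,q)=\mathbb E\frac{w(q+\chi^2w)}{(1+w\chi)^2},\qquad T(\chi,q)=\mathbb E\frac{q+\chi^2w}{(1+w\chi)^2},$$
and $T_0(\chi)=T(\chi,\chi)=\chi(1-\alpha(\chi))$. Direct calculation gives
$$I=\alpha(\chi)+(q-\chi)\alpha'(\chi),\qquad T=T_0(\chi)+(q-\chi)T_0'(\chi).\tag{4.2}$$
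Since $\mathbb EH_e^2\le C\kappa^{-2}$, Lemma 2 implies
$$\mathbb E\sqrt{w_e}Z_eH_e=\alpha+o(1),\qquad \mathbb Ew_eH_e^2=I+o(1),\qquad \mathbb EH_e^2=T+o(1).\tag{4.3}$$
Thus $I$ is the weighted error and $T$ is the risk.

**Lemma 3** (The weighted error controls the risk).

1. *If $\mathbb P(w\ge w_0)\ge p$ with $w_0>0$, and $I\le p'<p$, then $\chi,q,T\le C(w_0,p,p')$.*
2. *$T(\chi,q)\ge T_0(q)$.*
3. *If $I(\chi,q)\le\alpha(y)$ for some $y\geq 0$, then $T(\chi,q)\le T_0(y)$.*

*Proof.* Part 1 follows from the three bounds
$$I\ge p\Big(\frac{w_0\chi}{1+w_0\chi}\Big)^2,\qquad I\ge \frac{qpw_0}{(1+\chi)^2},\qquad T\le q+\chi .$$
Part 2 follows from $(q+\chi^2w)(1+wq)\ge q(1+w\chi)^2$.

For part 3, let $k=T_0'/\alpha'$. Then $1/k(\chi)$ is the mean of $w$ under the law tilted by $(1+w\chi)^{-2}$. Its derivative is the tilted covariance of $w$ and $-2w/(1+w\chi)$, which is nonpositive. So $k$ is nondecreasing. By (4.2), whichever of $\chi$ and $y$ is larger,
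$$T\le T_0(\chi)+k(\chi)\big(\alpha(y)-\alpha(\chi)\big)\le T_0(\chi)+\int_\chi^yk\,\alpha'=T_0(y).\qquad\square$$

## 5. Worst-case weighted error

In this section $\varphi=\lambda|\cdot|$, with $\lambda$ bounded. For the flat signal $\mathbf x=\mu\mathbf 1$, $\mu\ge1$, **constants $C$ in this section do not depend on $\mu$**. Terms $o(1)$ are taken at fixed $\mu$. They are uniform in $\lambda$ and in the regular precisions.

### 5.1. The optimal value

Let $F(H)=\bar P(X_0+H)-\bar P(X_0)$, and let $F^*\ge0$ be its convex conjugate. Define
$$G=-\frac2N\,\mathbb E\min_H\Big\{\frac12\|\sqrt wH\|^2-\langle\sqrt wZ,H\rangle+F(H)\Big\}.$$
By Fenchel's inequality, every random matrix $\zeta$ satisfies
$$G\le N^{-1}\,\mathbb E\big[\|Z-\zeta/\sqrt w\|^2+2F^*(\zeta)\big],\tag{5.1}$$
with equality at $\zeta=\xi$. In particular $\mathbb Ew_eH_e^2\le G$.

For $\|\zeta\|_{\rm op}\le\lambda\sqrt n$, put
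$$d(\zeta)=\frac1m\Big(r-\frac{\langle\zeta,UV^\top\rangle}{\lambda\sqrt n}\Big)\ge0 .$$
At the flat signal, (3.2) and $\langle\zeta,X\rangle\le P(X)$ give
$$F^*(\zeta)\le\lambda N\big(\mu\,d(\zeta)+\kappa\big).\tag{5.2}$$
By Cauchy–Schwarz,
$$\mathbb Ed(\zeta)\le\rho/2\quad\Longrightarrow\quad N^{-1}\mathbb E\|\zeta\|^2\ge\lambda^2\rho/5.\tag{5.3}$$

Let $\mathcal D=\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \|W\|_{\rm op}\le1\}$. Splitting $Z$ into blocks along $U$ and $V$ gives
$$\frac{\mathbb E\,{\rm dist}^2(Z,\lambda\sqrt n\mathcal D)}N=\frac{r(m+n-r)+\lambda^2nr+\mathbb E\sum_i(\sigma_i(\tilde Z)-\lambda\sqrt n)_+^2}{N}\ \longrightarrow\ \mathbf M(\lambda),\tag{5.4}$$
where $\tilde Z$ is an $(m-r)$-by-$(n-r)$ standard Gaussian matrix. The limit is the Marčenko–Pastur computation of [6, Lemmas 7 and 8]. It is locally uniform in $\lambda$, because the square root of the left side is 1-Lipschitz in $\lambda$. The interpretation of the worst-case denoising risk as this distance is due to Oymak and Hassibi [18].

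**Lemma 4.** *At the flat signal,*
$${\rm dist}^2(\xi,\lambda\sqrt n\mathcal D)\le4\lambda^2Nd(\xi),\qquad\mathbb Ed(\xi)\le\frac{4T}{\mu^2}+o(1),\qquad G-I\le\frac{8\lambda T}\mu+o(1).$$

*Proof.* Let $S=\xi/(\lambda\sqrt n)$ and $d=d(\xi)$. Put $\tilde S=UV^\top+({\rm Id}-UU^\top)S({\rm Id}-VV^\top)\in\mathcal D$. Then
$$\|S-\tilde S\|^2\le\|S^\top U-V\|^2+\|SV-U\|^2\le4md,$$
which is the first claim.

By convexity and (3.2),
$$\langle\xi,X\rangle\ge\bar P(X)-\bar P(0)\ge\lambda\sqrt n\langle\tilde S,X\rangle-\lambda\kappa N.$$
Substituting $X=\mu\sqrt nUV^\top+H$ gives $\mu\sqrt n\,md\le2\sqrt{md}\,\|H\|+\kappa m\sqrt n$. Hence $d\le4\|H\|^2/(\mu^2N)+2\kappa/\mu$, which is the second claim. The third follows from (5.2) and equality in (5.1). $\square$

### 5.2. Deforming the precisions

Given regular precisions $w$, the precisions $w_t=1-t+tw$, $0\le t\le1$, are regular and dominate $w$. Write $G(t,\lambda)$ for the corresponding value. Let $\chi,q,\alpha,I,T$ refer to that problem, and put
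$$s_t(y)=\frac{\mathbb E[(1-w)(1+w_ty)^{-2}]}{\mathbb E[w_t(1+w_ty)^{-2}]}\ \ge0 .$$
The minimizer is unique, so the envelope theorem gives
$$\partial_tG=\mathbb E\big[(1-w_e)\big(H_e^2-Z_eH_e/\sqrt{w_{t,e}}\big)\big],\qquad\lambda\partial_\lambda G=-\frac2N\,\mathbb EF(H).$$
Using Lemma 2, (4.2), (4.3) and $F(H)=\langle\xi,H\rangle-F^*(\xi)$, we obtain
$$\partial_tG=(I-\alpha)\,s_t(\chi)+o(1),\qquad \lambda\partial_\lambda G=2(I-\alpha)+(G-I)+o(1).\tag{5.5}$$

**Lemma 5** (No tuning lowers the value). *Fix $w_0,p,\Lambda>0$ and $0<M'<\min(M,p)$. There is $C$ such that, for $\mu\ge C$ and all regular precisions with $\mathbb P(w_e\ge w_0)\ge p$, the flat signal satisfies*
$$\inf_{0\le\lambda\le\Lambda}G(1,\lambda)\ge M'-C/\mu-o(1).$$

*Proof.* We may assume $\Lambda\ge5/\sqrt\rho$. Let $\Gamma(t)=\min_{0\le\lambda\le\Lambda}G(t,\lambda)$. For fixed $n$ this is Lipschitz in $t$. Wherever it is differentiable, its derivative equals $\partial_tG$ at any minimizer.

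Suppose $\Gamma(t)\le M'$, and let $\lambda$ be a minimizer. Since $G(t,0)=1$, we have $\lambda>0$. Since $I\le M'+o(1)$, Lemma 3(1) bounds $\chi$ and $T$, and hence $s_t(\chi)$, by $C$. For large $\mu$, Lemma 4 and (5.3) then give
$$\lambda^2\rho/5\le\mathbb E\xi_e^2\le2+2G\le4 .$$
So $\lambda<\Lambda$, and $\partial_\lambda G=0$. By (5.5) and Lemma 4, $|I-\alpha|\le C/\mu+o(1)$. Therefore
$$\Gamma'(t)\ge-C/\mu-o(1)\quad\text{for almost every $t$ with }\Gamma(t)\le M'.$$

It remains to show that $\Gamma(0)>M'$. If not, the bounds above apply at $t=0$, where $Z-\xi=H$. Then (5.4) and Lemma 4 give $\sqrt M\le\sqrt{M'}+C/\mu+o(1)$. This is false for large $\mu$. $\square$

**Lemma 6** (The tuning $\lambda_*$ preserves the value). *Let $\delta>M$. For the precisions $\bar w$ and slope $\lambda_*$, we have $G\le M+o(1)$, uniformly in $\mathbf x\in[0,K]^r$.*

*Proof.* Choose $w_0>0$ and $M_1$ with $M<M_1<p=\nu([w_0,1])$. We first treat the flat signal, along the path ending at $\bar w$.

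Let $\chi_t$ solve $\mathbb E[w_t\chi_t/(1+w_t\chi_t)]=M$. Then $\chi_0=M/(1-M)\le\chi_t\le\chi_*$, and $\chi_1\to\chi_*$ by (3.3). Implicit differentiation gives $\frac d{dt}\log\chi_t=s_t(\chi_t)$.

Put $\lambda_t=\lambda_*\sqrt{\chi_1/\chi_t}$, so that $\lambda_1=\lambda_*$ and $\lambda_0\to\lambda^\circ$. In (5.1), take $\zeta$ to be the projection of $Z$ on $\lambda_0\sqrt n\mathcal D$. With (5.2) and (5.4), this gives $G(0,\lambda_0)\le M+o(1)$.

By (5.5) and $G-I\ge-o(1)$,
$$\frac d{dt}G(t,\lambda_t)\le(I-\alpha)\big(s_t(\chi)-s_t(\chi_t)\big)+o(1).$$
The function $s_t$ is nondecreasing. Indeed, its derivative at $y$ is the covariance of $(1-\bar w)/w_t$ and $-2w_t/(1+w_ty)$ under the law tilted by $w_t(1+w_ty)^{-2}$, and both variables are nonincreasing in $\bar w$.

Suppose $M\le G(t,\lambda_t)\le M_1$. Then $\chi,T\le C$ by Lemma 3(1). On $[0,C]$ we have $s_t'\le C$ and $\alpha'\ge c$. Hence $s_t(\chi)-s_t(\chi_t)=\theta(\alpha-M)$ for some $\theta\in[0,C]$. Moreover,
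$$(I-\alpha)(\alpha-M)\le(I-M)^2/4,\qquad |I-M|\le G-M+C/\mu+o(1),$$
the second by Lemma 4. Thus, in this range,
$$\frac d{dt}G(t,\lambda_t)\le C(G-M)+C/\mu+o(1).$$
Apply Gronwall's inequality to $(G-M)_+$. For large $\mu$ and $n$ the level $M_1$ is never reached, and $G(1,\lambda_*)\le M+C/\mu+o(1)$.

Now take $\mathbf x\in[0,K]^r$ and $\mu\ge K$, and let $X_\mu=\mu\sqrt nUV^\top$. Since $\|X_\mu-X_0\|_*=\|X_\mu\|_*-\|X_0\|_*$, every $H$ satisfies
$$\|X_0+H\|_*-\|X_0\|_*\ \ge\ \|X_\mu+H\|_*-\|X_\mu\|_* .$$
By (3.2), the value $G$ at $\mathbf x$ exceeds the value at $\mu\mathbf 1$ by at most $4\lambda_*\kappa$. Let $n\to\infty$, and then $\mu\to\infty$. $\square$

## 6. Removing the smoothing

From now on $w$ denotes the true precisions, and $\hat X,\hat H,\hat\xi$ refer to (1.1). The symbols $X,H,\xi,\chi,q,h,H^\flat,\xi^\flat$ refer to the smoothed problem with precisions $\bar w$ and the same $\varphi,X_0,Z$. Put $D=\hat X-X$. Fix $w_0>0$ with $p=\nu([w_0,1])>0$.

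### 6.1. The observed entries

We begin with a sampling inequality. It is in the spirit of max-norm generalization bounds [19] and of restricted strong convexity [17].

**Lemma 7.** *With probability at least $1-n^{-100}$, the following holds for every matrix $A$ with entries $A_{ij}=\langle \mathbf l_i,\mathbf r_j\rangle$. If at most $k\geq 1$ of the vectors $\mathbf l_i,\mathbf r_j$ are nonzero, and $\max_i\|\mathbf l_i\|\cdot\max_j\|\mathbf r_j\|\le\eta$, then*
$$\|A\|^2\le C\|\sqrt wA\|^2+C\eta^2k\log^3n .$$

*Proof.* Rescale so that all vectors have norm at most $1$ and $\eta=1$. Let $\Omega=\{e:w_e\ge w_0\}$. Fix $k\le 2n$ and a dyadic $a\in[1/n,1]$.

By the Johnson–Lindenstrauss lemma [12], a linear map into dimension $Ca^{-2}\log n$ preserves all inner products of the vectors to within $a/8$. Round the nonzero images to a fixed $a/64$-net of the ball of radius $2$. Let $\mathcal S$ be the set of entries at which the resulting inner product has modulus at least $3a/4$. Then
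$$\{|A_e|\ge a\}\subset\mathcal S\subset\{|A_e|\ge a/2\}.$$
The set $\mathcal S$ belongs to a deterministic family of log-cardinality at most $\ell=Cka^{-2}\log^2n$.

For a fixed set, Chernoff's bound gives $\mathbb P(|\mathcal S\cap\Omega|<p|\mathcal S|/2)\le e^{-p|\mathcal S|/8}$. Take a union bound over the members with $|\mathcal S|\ge16\ell/p$, and then over $k$ and $a$. With the stated probability, for all $A$, $k$ and $a$,
$$\#\{e:|A_e|\ge a\}\le\frac2p\,\#\{e\in\Omega:|A_e|\ge a/2\}+Cka^{-2}\log^2n .$$
Multiply by $a^2$ and sum over $a$. Entries smaller than $2/n$ contribute at most $4$ to $\|A\|^2$. $\square$

Let $\mathcal E$ be the event that the conclusion of Lemma 7 holds and all rows and columns of $Z$ have norm at most $2\sqrt n$. Then $\mathbb P(\mathcal E^c)\le2n^{-100}$.

**Lemma 8.** *On $\mathcal E$, each $A\in\{\hat X,X\}$ satisfies*
$$\max_i\big((AA^\top)^{1/2}\big)_{ii}+\max_j\big((A^\top A)^{1/2}\big)_{jj}\le C\sqrt n,\qquad\|A\|^2\le Cn^2\log^3n .\tag{6.1}$$
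*Also $\mathbb E[\|D\|^2;\mathcal E^c]=o(1)$. Finally, with $\Delta=P(X)-P(\hat X)+\langle\hat\xi,D\rangle\ge0$, every $e$ satisfies*
$$\mathbb Ew_eD_e^2+\mathbb E(\hat\xi_e-\xi_e)^2+\mathbb E\Delta/N\le C\kappa^{1/3}.\tag{6.2}$$

*Proof.* If $y\ge0$ and $\psi\in\partial\varphi(y)$, then $y\psi\ge\varphi(y)-\varphi(0)\ge\lambda y/2-C$. So by (3.1),
$$\hat X\hat\xi^\top\succeq\tfrac\lambda2\sqrt n\,(\hat X\hat X^\top)^{1/2}-Cn\,{\rm Id}.$$
On the other hand, $\hat X_e\hat\xi_e=\sqrt{w_e}\hat X_e\,(B_e-\sqrt{w_e}\hat X_e)\le B_e^2/4$. Hence $(\hat X\hat\xi^\top)_{ii}\le Cn$ on $\mathcal E$. Columns are treated in the same way, which proves the first bound in (6.1).

The diagonal entries in (6.1) are the squared row norms of the two factors in
$$\hat X=(U_{\hat X}\Sigma^{1/2})(V_{\hat X}\Sigma^{1/2})^\top,$$
where $\hat X=U_{\hat X}\Sigma V_{\hat X}^\top$ is an SVD. Lemma 7 and $\|\sqrt w\hat X\|\le\|B\|\le Cn$ give the second bound. The proof for $X$ is the same, using $w\le\bar w$.

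Comparing each objective with its value at $0$ gives $\|D\|\le C(\|Z\|^2+N)$ always. With Cauchy–Schwarz, this handles $\mathcal E^c$.

Next, write
$$\hat\xi-\xi=-wD+\Theta,\qquad \Theta=(\bar w-w)H-(\sqrt{\bar w}-\sqrt w)Z.$$
We have $\Theta_e^2\le2(\bar w_e-w_e)(\bar w_eH_e^2+Z_e^2)$. So $\mathbb E\Theta_e^2\le C\kappa$, by Lemma 1 and (3.3). Convexity and (3.2) give $\langle\xi,D\rangle\le P(\hat X)-P(X)+\lambda\kappa N$. Therefore
$$\|\sqrt wD\|^2+\Delta\le\langle\Theta,D\rangle+\lambda\kappa N .$$
The right side has mean at most $CN\sqrt\kappa\log^{3/2}n$. Permutation symmetry gives (6.2). $\square$

### 6.2. The remaining entries

Fix $e$. Let primes denote quantities computed after replacing $(u_e,Z_e)$ by an independent copy. This leaves $h$ unchanged.

By monotonicity, $\langle\hat\xi-\hat\xi',\hat H-\hat H'\rangle\ge0$. Each term with $f\ne e$ equals $-w_f(\hat H_f-\hat H_f')^2\le0$. Thus
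$$(\hat\xi_e-\hat\xi_e')(\hat H_e-\hat H_e')\ge0.\tag{6.3}$$

**Lemma 9.** *If $\chi$ stays bounded, then $\mathbb P(|\hat H_e-H^\flat_e|>n^{-c})\le n^{-c}$ for all $e$.*

*Proof.* Let $\epsilon=\kappa^{1/20}$ and $\tau\ge1$. Consider the event
$$\mathcal B=\big\{\hat H_e>H_e^\flat+(4\chi+1)\epsilon,\quad|\hat\xi_e-\xi_e^\flat|\le\epsilon,\quad|h|+|Z_e|\le\tau\big\}.$$
When $w_e'\ge w_0$, the variable $\xi_e^{\flat\prime}$ is affine in $Z_e'$ with slope in $[c,1]$. So, given the unprimed variables and on $\mathcal B$, the event
$$w_e'\ge w_0,\qquad 3\epsilon\le\xi_e^{\flat\prime}-\xi_e^\flat\le4\epsilon$$
has probability at least $c\epsilon e^{-C\tau^2}$. On this event $H_e^{\flat\prime}\le H_e^\flat+4\chi\epsilon$.

Suppose that, in addition, $|\hat\xi_e'-\xi_e^{\flat\prime}|$ and $|\hat H_e'-H_e^{\flat\prime}|$ were both at most $\epsilon$. Then $\hat\xi_e'>\hat\xi_e$ and $\hat H_e'<\hat H_e$, contradicting (6.3). By Lemma 2, (6.2) and Chebyshev's inequality,
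$$c\epsilon e^{-C\tau^2}\,\mathbb P(\mathcal B)\le C\kappa^{1/3}\epsilon^{-2}.$$
Choose $\tau$ so that $e^{-C\tau^2}=\epsilon$. Then $\mathbb P(\mathcal B)\le C\kappa^{2/15}$.

The last two conditions defining $\mathcal B$ fail with probability at most $n^{-c}$, by (6.2), Lemma 2 and the subgaussian tail of $h$. The opposite deviation is handled symmetrically. $\square$

Lemma 9 leaves open the possibility that a few entries carry a large error. For the nuclear norm we now exclude it.

**Lemma 10.** *If $\varphi=\lambda|\cdot|$ and $\chi$ stays bounded, then $\mathbb E\|D\|^2=o(N)$.*

*Proof.* By Lemmas 2, 8, 9 and Markov's inequality, the following hold with probability at least $1-n^{-c}$:

- the event $\mathcal E$ occurs;
- $\|\sqrt wD\|^2+\Delta\le n^{2-c}$;
- at most $n^{2-c}$ entries of $D$ exceed $n^{-c}$ in modulus.

*Step 1: $D$ is small in nuclear norm.* Let $S=\hat\xi/(\lambda\sqrt n)$, and define the linear map $\mathcal TA=SA^\top S$. It does not increase the nuclear norm, and $\mathcal T\hat X=\hat X$ by (3.1).

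For unit vectors $\mathbf u,\mathbf v$, both $\|S\mathbf v-\mathbf u\|^2$ and $\|S^\top\mathbf u-\mathbf v\|^2$ are at most $2(1-\mathbf u^\top S\mathbf v)$. Sum over an SVD of $X$ and use Cauchy–Schwarz. Since $\Delta=\lambda\sqrt n(\|X\|_*-\langle S,X\rangle)$ and $\|X\|_*\le Cn^{3/2}$, we get
$$\|D-\mathcal TD\|_*=\|X-\mathcal TX\|_*\le\sqrt{8\|X\|_*\big(\|X\|_*-\langle S,X\rangle\big)}\le n^{3/2-c}.\tag{6.4}$$

Let $\mathcal A$ be the set of matrices with at most $n^{2-c}$ nonzero entries, all in $n^{-1}\mathbb Z\cap[-n^2,n^2]$. Then $\log|\mathcal A|\le Cn^{2-c}\log n$. For $A\in\mathcal A$, let $\Pi_A$ be its polar factor, and consider $\langle\Pi_A,\mathcal TA\rangle$ given $w$.

This variable is $2\|A\|$-Lipschitz in $S$ on the operator norm ball. Hence it is $C\|A\|/\sqrt n$-Lipschitz in $(X_0,Z)$. By Lemma 1, its conditional mean is
$$\sum_e(\Pi_A)_eA_e\,\mathbb E[S_e^2\,|\,w]=O(\|A\|/\sqrt n).$$
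By Lemma 1 and a union bound, with probability at least $1-e^{-n}$,
$$\langle\Pi_A,\mathcal TA\rangle\le n^{1/2-c}\|A\|\quad\text{for all }A\in\mathcal A .$$
Rounding the large entries of $D$ produces $A\in\mathcal A$ with $\|D-A\|\le n^{1-c}$, and so $\|D-A\|_*\le n^{3/2-c}$. Now
$$\|A\|_*=\langle\Pi_A,A\rangle\le\langle\Pi_A,\mathcal TA\rangle+2\|D-A\|_*+\|D-\mathcal TD\|_* .$$
With (6.1) and (6.4), this gives $\|D\|_*\le n^{3/2-4b}$ for some constant $b>0$.

*Step 2: $D$ is small in Frobenius norm.* Let $L=n^{1/2+2b}$. Write $\hat X=\hat X_1+\hat X_2$ and $X=X_1+X_2$, where the first summand has its singular values capped at $L$. Put $D_i=\hat X_i-X_i$. Capping is the projection onto a convex set, so
$$\|D_1\|^2\le\langle D_1,D\rangle\le2L\|D\|_*\le2n^{2-2b}.$$

Factor $\hat X_2$ and $-X_2$ as in the proof of Lemma 8, and concatenate the factors. This writes $(D_2)_{ij}=\langle\mathbf l_i,\mathbf r_j\rangle$. By (6.1), each vector has squared norm at most $C\sqrt n$. The squared norms sum to
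$$2\|\hat X_2\|_*+2\|X_2\|_*\le2(\|\hat X\|^2+\|X\|^2)/L\le Cn^{3/2-2b}\log^3n .$$
Call a vector heavy if its squared norm exceeds $n^{1/2-b}$, and light otherwise. At most $Cn^{1-b}\log^3n$ vectors are heavy.

Apply Lemma 7 to three disjoint blocks of $D_2$: the light rows, heavy rows by light columns, and heavy rows by heavy columns. In each block, $\eta^2k\le Cn^{2-b}\log^3n$. Hence
$$\|D_2\|^2\le C\|\sqrt wD\|^2+C\|D_1\|^2+Cn^{2-b}\log^6n .$$
So $\|D\|^2\le n^{2-c}$ with probability at least $1-n^{-c}$. By Lemma 8, the complementary event contributes $o(N)$ to the mean. $\square$

## 7. Minimax AMSE

In this section $\alpha,I,T,T_0$ are computed under $\nu$. By (3.3), computing them under the law of $\bar w_e$ changes them by $o(1)$, uniformly on bounded sets.

If $\delta>M$, then $\alpha(\chi_*)=M$ and $T_0(\chi_*)=\mathcal R_*$. If $\delta\le M$, then $T_0(y)\ge(1-\delta)y\to\infty$ as $y\to\infty$.

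**Proof of Theorem 2.** Take any sequence of spectra in $[0,K]^r$. By Lemma 6 and (5.1), $\mathbb E\bar w_eH_e^2\le M+o(1)$. By (4.3) and Lemma 3(1), the pairs $(\chi,q)$ are bounded.

Every limit point satisfies $I(\chi,q)\le M=\alpha(\chi_*)$. By Lemma 3(3), it also satisfies $T(\chi,q)\le\mathcal R_*$. Thus $\limsup\mathbb E\|H\|^2/N\le\mathcal R_*$. Lemma 10 transfers this bound to $\hat H$. $\square$

**Proof of Theorem 1.** Suppose first that the slope of $\varphi$ is infinite. By Mirsky's inequality, either $\|\hat H\|^2\ge\mu^2nr/8$, or at least $r/2$ singular values of $\hat X$ exceed $\mu\sqrt n/2$. In the second case, (3.1) gives
$$\|Z\|+\|\hat H\|\ge\|\hat\xi\|\ge\sqrt{nr/2}\ \frac{\varphi(\mu/2)}{\mu/2}.$$
So the asymptotic risk diverges as $\mu\to\infty$.

Now let the slope $\lambda$ be finite, and suppose the theorem fails. Then there are $R_0<\mathcal R_*$ and arbitrarily large $\mu$ for which $R_n(\varphi,\mu\mathbf 1)\le R_0$ along a subsequence. Choose a finite $Q<\chi_*$ with $T_0(Q)>R_0$. Since $\alpha(Q)<\min(M,\delta)$, we may choose $w_0$ and $M'$ with
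$$\alpha(Q)<M'<\min(M,p),\qquad p=\nu([w_0,1]).$$

The penalty $P$ is $\lambda\sqrt N$-Lipschitz, and $\langle\hat\xi,\hat X\rangle\ge P(\hat X)$. Therefore
$$\langle\hat\xi,X_0\rangle\ge nr\varphi(\mu)-2\lambda\sqrt N\|\hat H\|.$$
Together with (6.2), this gives
$$\mathbb Ed(\xi)\le\varepsilon(\mu)+o(1),\qquad\varepsilon(\mu)=1-\frac{\varphi(\mu)}{\lambda\mu}+\frac{2\sqrt{R_0}}\mu .$$
Note that $\varepsilon(\mu)\to0$ as $\mu\to\infty$. For large $\mu$, (5.3) and Lemma 2 yield
$$\frac{\lambda^2\rho}6\le\mathbb E(\xi_e^\flat)^2=\mathbb E\frac{\bar w_e+\bar w_e^2q}{(1+\bar w_e\chi)^2}\le\frac1\chi+\frac q{\chi^2}.\tag{7.1}$$
Along a further subsequence, one of the following three cases holds. We show that each is impossible once $\mu$ is large.

*Case 1: $q\le Q$.* By (7.1), $\chi\le C_0$, with $C_0$ independent of $\mu$. We use $\xi$ as a test matrix in a different problem. Put $\theta=1/(1+Q)$ and
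$$\tilde w=\theta^2\,\bar w\,\Big(\frac{1+\bar wq}{1+\bar w\chi}\Big)^2 .$$
Then $c_0\bar w\le\tilde w\le\bar w$ with $c_0=\theta^2/(1+C_0)^2$. Also $\tilde w_e$ is $C\kappa^{-1}$-Lipschitz in $u_e$. So $\tilde w$ is regular, and $\mathbb P(\tilde w_e\ge c_0w_0)\ge p$.

Let $\tilde G$ be the value of the smoothed nuclear norm problem with precisions $\tilde w$, slope $\theta\lambda$ and spectrum $\tilde\mu\mathbf 1$, built on the same $U,V,Z$. By Lemma 5,
$$\tilde G\ge M'-C/\tilde\mu-o(1),$$
with $C$ independent of $\mu$ and $\tilde\mu$. On the other hand,
$$Z_e-\frac{\theta\xi_e^\flat}{\sqrt{\tilde w_e}}=\frac{\bar w_eqZ_e+\sqrt{\bar w_e}\,h}{1+\bar w_eq}$$
has second moment $\mathbb E[\bar w_eq/(1+\bar w_eq)]\le\alpha(Q)+o(1)$. Take $\zeta=\theta\xi$ in (5.1), and use (5.2) and Lemma 2. This gives
$$\tilde G\le\alpha(Q)+2\lambda\tilde\mu\,\varepsilon(\mu)+o(1).$$
The two bounds conflict if we choose first $\tilde\mu$, and then $\mu$, large.

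*Case 2: $q>Q$ and $\chi$ is bounded.* The variables $H_e^\flat$ are uniformly subgaussian, so their squares are uniformly integrable. By Lemma 9 and Lemma 3(2),
$$R_n\ge T(\chi,q)-o(1)\ge T_0(Q)-o(1).$$
This contradicts $R_n\le R_0<T_0(Q)$.

*Case 3: $\chi\to\infty$.* Suppose first that $\delta=1$. For every $\epsilon>0$, Lemma 2 and (6.2) give
$$\liminf R_n\ge\liminf\mathbb E\big[(H_e^\flat)^2;\,w_e\ge\epsilon\big]\ge\mathbb E[w_e^{-1};\,w_e\ge\epsilon].$$
Letting $\epsilon\to0$, we get $R_0\ge\mathbb E(1/w_e)\ge T_0(Q)$, a contradiction.

Suppose next that $\delta<1$. The variable $a=h/(1+\chi)$ is symmetric and $C$-subgaussian, and its variance is bounded below by (7.1). By the Paley–Zygmund inequality, $\mathbb P(a\ge c)\ge c$.

Fix $\tau>1$ and resample entry $e$ as in Section 6.2. On the event $\{a\ge c,\ w_e'\ge w_0,\ \tau\le Z_e'\le\tau+1\}$ we have
$$\xi_e^{\flat\prime}\le-c/2,\qquad H_e^{\flat\prime}\ge\tau-o(1).$$
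So, by Lemma 2 and (6.2), $\hat\xi_e'<0$ and $\hat H_e'\ge\tau-1$ on this event, outside a set of probability $o(1)$. If also $w_e=0$, then $\hat\xi_e=0$, and (6.3) forces $\hat H_e\ge\tau-1$.

The condition on the copy has a fixed positive probability and is independent of the unprimed variables. Hence
$$\mathbb P(w_e=0,\ a\ge c,\ \hat H_e<\tau-1)\to0,$$
uniformly in $e$. Since $a$ is independent of $w_e$, we obtain $R_0\ge c(1-\delta)(\tau-1)^2$ for every $\tau$. This is impossible. $\square$

Theorem 3 follows from Theorems 1 and 2.

## 8. Discussion

The proof shows why the constant $M$ from the equal-precision problem determines the answer for every $\nu$.

- *The weighted error is conserved.* For a strong signal and optimal tuning, $I\approx\alpha$. By (5.5), the optimal value is then stationary as the precisions change. The weighted error therefore stays at $M$, which is equation (2.1).
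- *The least-favorable signal remains at infinity.* In [6] this follows from monotonicity of the risk in the singular values. Here we compare only optimal values, and Lemma 3(3) turns that comparison into a sharp risk bound.

Our results are asymptotic, with $\varphi$ fixed as $n$ grows, and they concern general rectangular matrices. We have not treated the positive semidefinite class of [6]. Nor have we shown that uniformly distributed singular vectors can be replaced by a deterministic incoherence condition.
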